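# Why Newton–Raphson Adaptive PCA Converges, and When It Does Not

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Newton–Raphson algorithm of Chatterjee, Kang, and Roychowdhury for adaptive principal component analysis (PCA) searches along an approximate inverse Hessian times the gradient. We observe that, for every component after the first, this matrix is indefinite at the solution, and we ask why the algorithm converges. The reason is that exact line search reflects the iterate across the cone on which descent stops. For an analytic strongly convex function and any constant symmetric nonsingular matrix, we prove linear convergence from almost every start. When the matrix varies with the iterate, the reflection can be damped, and this happens in the PCA algorithm. Among starts within distance $r$ of the eigenvector, the fraction that converge to it tends to one as $r\to0$, but a fraction of order at least $\sqrt r$ converge to vectors that are not eigenvectors. On a data stream, with exact deflation and a start after $N$ samples, the radius of reliable convergence has exact order $N^{-1/3}$.**

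***Index Terms*—Adaptive PCA, exact line search, indefinite preconditioning, minimal residual iteration.**

## I. Introduction

Chatterjee, Kang, and Roychowdhury [2] accelerate Xu's PCA rule [13] by steepest descent, conjugate direction, and Newton–Raphson (NR) methods. Their NR algorithm approximates the inverse Hessian by two terms of a Neumann series and two rank-one corrections. It finds four principal eigenvectors in their experiments, but its convergence is not analyzed.

The approximation is meant to be positive definite. We show that for the $i$th component it has $i-1$ negative eigenvalues at the solution. Hence a cone of nonstationary points, at which the algorithm cannot move, issues from the solution. One would expect the iterates to come to rest on this cone. Why does the algorithm converge, and does it always?

### A. Earlier Work on Indefinite Search Directions

Gao, Li, and Lu [5] prove global convergence of triangular gradient eigensolvers with a small fixed gain. Their iteration has no matrix in front of the gradient. The standard theory of line search [9] allows such a matrix, but it needs control of the angle between the search direction and the gradient, which is lost near the cone. Gao, Lim, and Ye [4] identify this obstacle for descent in an indefinite metric. They avoid it by changing the search direction.

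For a quadratic function and a constant matrix, our iteration is the minimal residual iteration, or GMRES(1), for a symmetric indefinite system. He [6] shows that its worst-case convergence factor is one, and computes the factor for residuals that involve two eigenvalues. Vecharynski and Knyazev [11] obtain a convergence bound by restarting after two steps instead of one. Colbrook, Stepaniants, and Townsend [3] prove that the residual directions converge along even and odd steps, which extends Akaike's theorem [1]. We have not been able to consult the early note of Kozyakin and Krasnosel'skii [7] on this iteration. As we recall, it treats indefinite matrices, so we claim no novelty for almost-everywhere convergence in the quadratic case.

These results on GMRES(1) concern linear systems. We treat nonquadratic functions, variable matrices, and random data. The false limits that arise with a variable matrix have no linear counterpart.

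### B. Outline of the Study

Section II computes the spectrum of the NR matrix. Section III gives a general theory of exact line search with an indefinite matrix. Section IV applies it to PCA with a fixed correlation matrix and with a data stream. Section V states what remains open. The longer proofs are in the Appendix.

Throughout, $c$ and $C$ are positive constants that depend only on the problem and may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$.

## II. The Newton–Raphson Matrix

*Assumption A1:* The $n\times n$ matrix $A$ is symmetric and positive definite, with orthonormal eigenvectors $\phi_j$. The index $i$ satisfies $2\le i<n$, and $\lambda_1>\cdots>\lambda_i>\lambda_{i+1}\ge\cdots\ge\lambda_n$.

Given the earlier columns $w^1,\dots,w^{i-1}$, the $i$th column $w$ minimizes

$$f(w)=-\rho+\tfrac12\rho\,w^Tw+\sum_{j<i}(w^Tw^j)(w^TAw^j),\qquad \rho=w^TAw. \tag{1}$$

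This is half of the objective function [2, (12)]. Put

$$\tilde A=A-\sum_{j<i}\left(w^jw^{jT}A+Aw^jw^{jT}\right).$$

The algorithm replaces $(\rho I-\tilde A)^{-1}$ by $(\rho I+\tilde A)/\rho^2$ and then applies the Sherman–Morrison formula twice [2, (32)–(35)]. The two denominators equal $5$ and $9/5$ at the solution. Near the solution, the result is therefore $P=G^{-1}$, where

$$G(w)=\rho^2(\rho I+\tilde A)^{-1}+2Aww^T+2ww^TA. \tag{2}$$

The update is

$$w_{k+1}=w_k-\alpha_kP(w_k)\nabla f(w_k). \tag{3}$$

In the experiments of [2], the gain $\alpha_k$ is a root of the cubic equation for exact line search. The text of [2] calls the gain nonnegative, whereas the root selection in its appendix does not restrict the sign. We allow both signs unless we say otherwise.

*Theorem 1:* Let A1 hold, and let $w^j=\phi_j$ for $j<i$. At $w=\phi_i$, the Hessian $H$ of $f$ is positive definite, and $P$ has exactly $i-1$ negative eigenvalues. Moreover,

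$$PH\phi_i=\tfrac89\phi_i,\qquad PH\phi_j=\left(1-\lambda_j^2/\lambda_i^2\right)\phi_j\quad(j\ne i). \tag{4}$$

*Proof:* We have $\tilde A\phi_j=-\lambda_j\phi_j$ for $j<i$ and $\tilde A\phi_j=\lambda_j\phi_j$ otherwise. Also $H=\lambda_iI-\tilde A+4\lambda_i\phi_i\phi_i^T$. For $j<i$, $j=i$, and $j>i$, the eigenvalues of $H$ are thus $\lambda_i+\lambda_j$, $4\lambda_i$, and $\lambda_i-\lambda_j$. By (2), those of $P$ are $(\lambda_i-\lambda_j)/\lambda_i^2$, $2/(9\lambda_i)$, and $(\lambda_i+\lambda_j)/\lambda_i^2$. ■

In particular, the solution is unstable for every constant positive gain. In the stationary example of [2], the smallest eigenvalue in (4) is about $-3.5$, $-10.9$, and $-31.8$ for $i=2,3,4$.

## III. Line Search with an Indefinite Matrix

We now consider a general function $f$. Smooth means $C^\infty$.

*Assumption A2:* The function $f$ is smooth near a local minimizer $x^*$ with positive definite Hessian. The matrix $P(x)=G(x)^{-1}$ is smooth, symmetric, nonsingular, and indefinite.

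Write $g=\nabla f$, $H=\nabla^2f$, $r=|x-x^*|$, and

$$d=Pg,\quad m=g^Td,\quad q=d^THd,\quad \delta=\frac m{\sqrt q},\quad \chi=\frac{d^TDG[d]\,d}{q}, \tag{5}$$

where $DG[d]$ is the derivative of $G$ along $d$. The iteration is $x_{k+1}=Tx_k$, with $Tx=x-\alpha d$. The real number $\alpha$ minimizes $f$ on the part of this line that lies in a fixed small ball about $x^*$. The fixed points of $T$ form the *cone* $\{m=0\}$.

*Lemma 1:* Let A2 hold. If $r$ and $|\alpha|$ are small, then $\chi=O(r)$ and

$$\delta(Tx)=-\left(1-\chi+O(\alpha^2+|\alpha|r)\right)\delta(x). \tag{6}$$

*Proof:* See Appendix A.

Thus a step near the cone is almost a reflection across it. The damping $\chi$ comes only from the variation of $P$.

### A. Constant Matrix

*Theorem 2:* Let $f$ be smooth on $\mathbb R^n$, with positive definite Hessian everywhere and a minimizer $x^*$. Let $P$ be constant, symmetric, and nonsingular, and minimize over the whole line at each step. Then every orbit either reaches the cone in finitely many steps or converges linearly to $x^*$. If $f$ is real analytic, then almost every orbit converges linearly to $x^*$.

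*Proof:* See Appendix D.

The convergence factor depends on the start.

### B. Variable Matrix

*Theorem 3:* Let A2 hold. Fractions refer to Lebesgue measure on the ball of radius $r$ about $x^*$.

1) There is $K$ such that, if $Kr_0\le\alpha_0^2\le c$, then $|\alpha_k|\asymp|\alpha_0|$ and $r_k\le Cr_0\exp(-c\alpha_0^2k)$ for all $k$.
2) The fraction of starts that converge linearly to $x^*$ tends to one as $r\to0$.
3) If the gain is restricted to be nonnegative, the fraction of starts that converge to $x^*$ tends to zero.
4) Suppose that some vector $v$ satisfies
$$v^TG(x^*)v=0,\qquad v^TDG(x^*)[v]\,v\ne0. \tag{7}$$
Then, for small $r$, a fraction at least $c\sqrt r$ of the starts converge to nonstationary points.

*Proof:* See Appendixes C, E, and F.

The starts in part 4) fill a layer $\alpha_0^2\le cr_0$ around a piece of the cone. The lower bound on $\alpha_0^2$ in part 1) therefore has the right order.

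## IV. Convergence Analysis of the PCA Algorithm

We speak of *exact deflation* when the earlier columns are the leading eigenvectors of the matrix currently in use.

### A. Fixed Correlation Matrix

*Theorem 4:* Let A1 hold, with exact deflation. Then (7) holds at $\phi_i$, so all four parts of Theorem 3 apply to (3). The limits in part 4) make an angle at least $cr$ with $\phi_i$ and are not eigenvectors of $A$.

*Proof:* See Appendix G.

### B. Data Stream

*Assumption A3:* The samples $\xi_k$ are independent, identically distributed, and bounded. They have a density, and $\mathrm E\,\xi_k\xi_k^T=A$. Step $k$ uses $A_k=k^{-1}\sum_{t\le k}\xi_t\xi_t^T$ in place of $A$.

This is the model [2, (36)] without forgetting. New samples push the iterate off the cone, while the damping pulls it back. The next theorem determines where the two effects balance.

*Theorem 5:* Let A1 and A3 hold, with exact deflation. Start (3) at a large time $N$.

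1) From every start with $|w_N-\phi_i|\le cN^{-1/3}$, with probability at least $1-C\exp(-cN^{1/15})$,
$$|w_k-\phi_i(A_k)|=o(k^{-1/2}),$$
where $\phi_i(A_k)$ is the $i$th eigenvector of $A_k$.
2) For every small $r$ there is a start with $|w_N-\phi_i|=r$ from which, with probability at least $1-C/(Nr^3)$, the iterates converge to a vector that is not an eigenvector of $A$.

*Proof:* See Appendixes G and H.

Within radius $cN^{-1/3}$, the algorithm thus agrees with batch PCA to better than the sampling error. At any radius of larger order, some starts fail with probability tending to one.

False limits also occur when all columns are updated together, as in [2].

*Theorem 6:* Let A1 hold with $i=2$, and let A3 hold. Update two or more columns simultaneously from time $N$. For every small $r$ there is a point $z$ with $|z-\phi_2|=r$ and the following property. If
$$|w_N^1-\phi_1|\le hr^2,\qquad |w_N^2-z|\le hr^{3/2},$$
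then $w_k^2$ converges to a non-eigenvector with probability at least $1-Ch^2-C/(Nr^4)$. If instead $A_k\equiv A$, this always happens for $h\le c$.

*Proof:* See Appendix G.

## V. Concluding Remarks

Near the solution, the NR algorithm works because its line search takes negative steps and reflects across the cone. It is nevertheless not locally convergent, since open sets of starts arbitrarily close to the solution have false limits.

There is a simple repair. A third term in the Neumann series gives $(I+X+X^2)/\rho$ with $X=\tilde A/\rho$, and this matrix is positive definite. Then $P$ is positive definite near the solution. For fixed $A$ and exact deflation, every nearby start converges linearly.

We have not proved a matching upper bound $O(\sqrt r)$ on the failing fraction. Our positive results for PCA are local and assume exact deflation, and we do not treat forgetting factors.

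## APPENDIX

### A. Local Estimates and Proof of Lemma 1

Write $x=x^*+ru$ with $|u|=1$. We say that a function has *order $j$* if it is $r^j$ times a function of $(r,u)$ that is smooth up to $r=0$. Put
$$F=2(f-f(x^*)),\qquad e=d/\sqrt q.$$
Then $q\asymp F\asymp r^2$. The functions $g,d,\delta,\chi,\sqrt F$ have order one, and $e$ has order zero.

If $f$ and $P$ depend smoothly on parameters, then so does $x^*$, and our estimates are locally uniform. A derivative in $x$ or in a parameter lowers the order by at most one. Hence functions of order one are Lipschitz and have second derivatives $O(1/r)$.

The line search condition is
$$m=\alpha\int_0^1d^TH(x-t\alpha d)\,d\;dt.$$
By the implicit function theorem, $\alpha$ has order zero. Also $\alpha q=m(1+O(|\alpha|r))$ and $|\delta|\asymp|\alpha|r$. It follows that

$$Tx-x=-\delta(1+O(|\delta|))\,e,\qquad F(x)-F(Tx)=\delta^2(1+O(|\delta|))\asymp\alpha^2F(x). \tag{A.1}$$

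Let $b=(Hd)^TP(Hd)/q$. Since $DP=-P(DG)P$, differentiation gives

$$Dm[d]=(2-\chi)q,\quad D^2m[d,d]=2bq+O(r^3),\quad Dq[d]=2bq+O(r^3). \tag{A.2}$$

Taylor's formula now gives
$$m(Tx)=m\left(-1+\chi+\alpha b+O(|\alpha|r)\right),$$
$$q(Tx)=q\left(1-2\alpha b+O(\alpha^2+|\alpha|r)\right).$$
The terms $\alpha b$ cancel in $m(Tx)/\sqrt{q(Tx)}$, which proves (6). ■

### B. The Linear Model

The iteration is unchanged by the substitution $x\to Lx$, $P\to LPL^T$. In Appendixes B–E we therefore take $x^*=0$ and $H(0)=I$. Put $B=P(0)$, $[y,z]=y^TBz$, and

$$a=\frac{[y,y]}{|By|^2},\quad Sy=y-aBy,\quad \sigma=\frac{|[y,y]|}{|y|\,|By|},\quad \kappa=\sigma^{-2}-1.$$

Primes denote values at $y'=Sy$ and $y''=S^2y$.

Let $0<\sigma<1$. We have $[y,y']=0$, and hence $y^Ty''=y^Ty'=|y'|^2=(1-\sigma^2)|y|^2$. Thus

$$v=y''-(1-\sigma^2)y\quad\text{satisfies}\quad v\perp y,\qquad |v|^2=(\sigma^2-\sigma'^2)|y'|^2. \tag{A.3}$$

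In particular $\kappa'\ge\kappa$. This monotonicity is known [10], [12].

To bound the growth of $\kappa$, we use an indefinite version of Akaike's variance [1]:
$$\Lambda=-\frac{[y',y']}{a^2[y,y]}=\frac{1-ab}{a^2},\qquad b=\frac{y^TB^3y}{|By|^2}.$$
For small $\sigma$, this formula shows that $\sigma'\asymp\sigma$ and $\Lambda\asymp\kappa$.

Consider the determinant $\Gamma=[y,y][y'',y'']-[y,y'']^2$. From $By=(y-y')/a$ we get $[y,y'']=(a'/a)[y',y']$, so
$$\Gamma=a'^2[y,y][y',y'](\Lambda-\Lambda').$$
We also have $\Gamma=[y,y][v,v]-[y,v]^2$. Since $[y',v]=0$, we have $[y,v]=a[By,v]$, and therefore $|\Gamma|\le C\sigma|y|^2|v|^2$. With (A.3), this gives

$$|\Lambda'-\Lambda|\le C\sigma(\kappa'-\kappa)\qquad\text{for small }\sigma. \tag{A.4}$$

We next compare $T$ with $S$. Define $M=(B^{-1}P(x))^{1/2}$ by the binomial series. Then $M^TB=BM$, so $M^TBM=P$. The map $y=M(x)g(x)=x+O(r^2)$ is a smooth change of coordinates in which $m=[y,y]$ exactly. Consequently $\alpha=a(y)(1+O(r))$. A step changes $y$ by $-\alpha(By+O(r^2))$, so

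$$y_{k+1}=Sy_k+O(\sigma_kr_k^2),\qquad \sigma_k=\sigma(y_k)\asymp|\alpha_k|. \tag{A.5}$$

### C. Proof of Theorem 3, Part 1)

Put $\Delta_k=\kappa(Sy_k)-\kappa(y_k)\ge0$. For small $\sigma_k$, the error in (A.5) changes $\kappa$ and $\Lambda$ by a factor $1+O(r_k)$. By (A.4),
$$\kappa_{k+1}=\kappa_k+\Delta_k+O(r_k\kappa_k),\qquad |\Lambda_{k+1}-\Lambda_k|\le C\sigma_k\Delta_k+Cr_k\kappa_k.$$

Suppose that $\kappa_0/2\le\kappa_j\le L\kappa_0$ for all $j<k$. By (A.1), each of these steps multiplies $F$ by at most $1-c/(L\kappa_0)$. Hence
$$\sum_{j<k}r_j\kappa_j\le CL^2r_0\kappa_0^2\le CL^2\kappa_0/K.$$
Summing the two recursions, we obtain
$$\kappa_k\ge\kappa_0-CL^2\kappa_0/K,\qquad c\kappa_k\le\Lambda_k\le C\kappa_0+C\sigma_0\kappa_k+CL^2\kappa_0/K.$$
Here $c$ and $C$ do not depend on $L$ or $K$. Take $\sigma_0$ small, then $L$ large, and then $K$ large. The assumed bounds extend to $j=k$. By induction $\kappa_k\asymp\kappa_0$ for all $k$, and (A.1) gives the rate. ■

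### D. Proof of Theorem 2

The definite case is classical, so let $P$ be indefinite. Sublevel sets of $f$ are compact, and on each of them $F-F\circ T\ge c\alpha^2F$.

*A two-step identity.* Since $\chi=0$, we have $D\alpha[d]=2$ at every point $x\ne x^*$ of the cone. There the cone is a smooth hypersurface, and
$$DT=I-d\,\nabla\alpha^T,\qquad D(\alpha\circ T)=-D\alpha.$$
Hence $\alpha\circ T=-\alpha+\beta\alpha^2$ near the cone, with $\beta$ smooth. Since $\beta\circ T-\beta$ vanishes on the cone, a second step gives

$$\alpha\circ T^2=\alpha(1+\psi\alpha^2),\qquad \psi\text{ smooth}. \tag{A.6}$$

For small $|\alpha|$, the map $T$ is smooth in $(r,u)$ up to $r=0$, so the same holds for $\psi$.

At $r=0$, (A.6) describes the linear model. There $a+a'=O(a^2)$, so $y''-y=O(a^2)|y|$. Hence $b''-b=O(a^2)$, and $\kappa'-\kappa=O(1)$ by (A.3). The formula for $\Lambda$ now gives $\Lambda''-\Lambda=-2\psi+O(|a|)$, while (A.4) gives $\Lambda''-\Lambda=O(|a|)$. Therefore

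$$|\psi|\le C(r+|\alpha|)\quad\text{for small }r\text{ and }|\alpha|. \tag{A.7}$$

*Convergence.* Take an orbit that never meets the cone, so that every $\alpha_k\ne0$. If $F_k\not\to0$, then $\sum\alpha_k^2<\infty$. By (A.6), $\alpha_{2k}$ then has a nonzero limit, which is a contradiction. Hence $x_k\to x^*$.

*Rate.* It suffices to show that $\liminf|\alpha_k|>0$. Suppose not, and choose $k$ with $|\alpha_k|$ and $r_k$ very small. Consider $j=k,k+2,\dots$ for as long as $\alpha_j^2<Kr_j$. By (A.1), (A.6), and (A.7), the ratio $\alpha_j^2/F_j^{1/4}$ does not decrease. Thus $\alpha_j^2/\sqrt{r_j}$ is bounded below. Since $r_j\to0$, there is a first such $j$ with $\alpha_j^2\ge Kr_j$. Either $j=k$ or $\alpha_j^2\le2Kr_{j-2}$, so $|\alpha_j|$ is still small. Part 1) of Theorem 3 bounds all later gains away from zero, a contradiction.

*Almost every start.* We use a standard null-set argument; compare [14]. If $f$ is analytic, then $T$ is analytic on the connected set $\mathbb R^n\setminus\{x^*\}$. On the cone, $\det DT=-1$. Hence $DT$ is nonsingular almost everywhere, and preimages of null sets are null. The cone is null, so almost no orbit meets it. ■

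### E. Proof of Theorem 3, Parts 2) and 3)

Call a unit vector $u$ *regular* if every $S^ku$ has $\sigma\ne0$ and a nonzero projection on each eigenspace of $B$. By Appendix D, applied to $|y|^2/2$, almost every $u$ is regular. For such $u$, the same appendix and (A.3) show that $\kappa(S^ku)$ increases to some $\kappa_*\in(0,\infty)$.

Fix a regular $u$, and start at $x_0=ru$. By dominated convergence, it suffices to prove each assertion for all sufficiently small $r$. For fixed $k$, (A.5) gives $y_k/r\to S^ku$ as $r\to0$.

*Part 3).* Some $S^ku$ has $a<0$. Otherwise its projection on a negative eigenspace would never shrink, although $S^ku\to0$. For small $r$, the restricted iteration stops at the first such $k$, at a point other than $x^*$.

*Part 2).* We find a region around the limit of the linear orbit that also retains the nonlinear orbit.

For each eigenvalue $\nu$ of $B$, let $\mu_\nu$ be the squared length of the projection of $y/|y|$ on its eigenspace. The map $S$ acts rationally on these weights. Write $y''=\pi(B)y$, where $\pi(\nu)=(1-a\nu)(1-a'\nu)$.

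As in [1], the even weights of the linear orbit converge. Indeed, any limit point has $\kappa=\kappa'=\kappa_*$, so $v=0$ in (A.3). It is therefore supported on the two roots $\nu_1,\nu_2$ of $\pi=1-\sigma^2$. Conversely, suppose $y$ has such a two-point support. Then $y$ and $y''$ lie in one plane and are both $[\cdot,\cdot]$-orthogonal to $y'$. So $v=0$, and $S^2$ fixes the weights. Only finitely many two-point weights have $\kappa=\kappa_*$. Since successive even weights approach each other, they converge to one of these, say $\mu^*$.

For weights supported on $\{\nu_1,\nu_2\}$, the condition $\pi(0)=1$ gives
$$\frac{\pi(\nu)}{1-\sigma^2}=1-\frac{h_\nu}\kappa,\qquad h_\nu=-\frac{(\nu-\nu_1)(\nu-\nu_2)}{\nu_1\nu_2}.$$
Let $t$ be the total weight of the other eigenvalues, for which $h_\nu\ne0$. Near $\mu^*$,

$$\mu_\nu''=\mu_\nu\left((1-h_\nu/\kappa)^2+O(t)\right),\qquad ct\le\kappa''-\kappa\le Ct. \tag{A.8}$$

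The lower bound follows from (A.3). The other two estimates follow from smoothness in the weights.

Along the linear orbit the other weights are positive and tend to zero. Thus $|1-h_\nu/\kappa_*|\le1$, that is, $0<h_\nu\le2\kappa_*$. Put $s=\kappa-\kappa_*$. For small $|s|$, the factor $(1-h_\nu/\kappa)^2$ is at most $1-cs$ if $s\ge0$, and at most $1+C|s|$ if $s<0$.

Define $V=t+\eta_1(s-\eta_2)^2$. Let $\mathcal R$ be the part near $\mu^*$ of the set
$$\{V\le4\eta_1\eta_2^2,\ s\ge-\eta_2^2\}.$$
On $\mathcal R$ we have $t\le4\eta_1\eta_2^2$ and $s\le3\eta_2$. By (A.8),

$$V''-V\le\begin{cases}t\,(C\eta_2^2-c\eta_1\eta_2),&s\le\eta_2/2,\\ t\,(-c\eta_2+C\eta_2^2+C\eta_1\eta_2),&s>\eta_2/2.\end{cases}$$

Choose $\eta_1$ small and then $\eta_2$ much smaller. On $\mathcal R$, the map $S^2$ then neither increases $V$ nor decreases $s$.

Choose an even $k$ for which $S^ku$ is near $\mu^*$, with $V<2\eta_1\eta_2^2$ and $s>-\eta_2^2/2$. For small $r$, the same holds for $y_k$. By (A.5), each later double step differs from $S^2$ by $O(r_j)$ in the weights. It moves them by only $O(t+r_j)$, so it cannot jump to another solution of $t=s=0$. While the even iterates are in $\mathcal R$, the distance $r_j$ decays geometrically. The accumulated errors in $V$ and $s$ are therefore $O(r)$. For small $r$, the even iterates never leave $\mathcal R$, and convergence is linear. ■

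### F. Trapping and Proof of Theorem 3, Part 4)

Let $f$ and $P$ depend smoothly on a symmetric matrix $\theta$ and a vector $\varepsilon$, with A2 holding at $(\theta,\varepsilon)=(A,0)$. The functions $\delta,e,\chi$ are evaluated at $\varepsilon=0$.

Write $\mathrm E_k$ for expectation given the first $k$ samples. Under A3,

$$A_{k+1}-A_k=\frac{(\xi_{k+1}\xi_{k+1}^T-A)-(A_k-A)}{k+1},\qquad \mathrm E\sup_{j\ge k}|A_j-A|^2\le\frac Ck. \tag{A.9}$$

The last bound is Doob's inequality for the reversed martingale $A_j$.

*Lemma 2:* Fix $c_1>0$ and a sufficiently small $\eta>0$. Let $z$ lie on the cone for $\theta=A$, with $r=|z-x^*|$ small and $\chi(z)\ge c_1r$. Let $x_{k+1}=T(x_k;A_k,\varepsilon_k)$ for $k\ge N$, where $x_N$ is fixed and $\varepsilon_k$ depends on the first $k$ samples. Put
$$\mathcal E=|x_N-z|^2+\frac1N+\frac1r\,\mathrm E\sum_{k\ge N}|\varepsilon_k|^2.$$
With probability at least $1-C\mathcal E/r^3$, the sequence $x_k$ converges to a point within $\eta r$ of $z$. If $A_k\equiv A$, the term $1/N$ is omitted.

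*Proof:* We may assume $\mathcal E\le r^3$. Write $\delta_k=\delta(x_k,A_k)$. Let $\tau$ be the first time at which one of the following conditions fails:

$$|x_k-z|\le\eta r,\quad |A_k-A|\le\eta r,\quad |\varepsilon_k|\le r^2,\quad \delta_k^2\le\eta r^3. \tag{A.10}$$

By (A.9) and Markov's inequality, the second or third condition ever fails with probability at most $C\mathcal E/r^3$. If the second fails at time $N$, set $\delta_N=0$.

*The fourth condition.* For $k<\tau$, we have $\chi\ge c_1r/2$, and the gain at $\varepsilon=0$ satisfies $\alpha^2\le C\eta r$. The parameter $\varepsilon_k$ changes the step by $O(|\varepsilon_k|)$. By Lemma 1, $\tilde\delta_k=\delta(x_{k+1},A_k)$ satisfies
$$|\tilde\delta_k|\le(1-c_1r/4)|\delta_k|+C|\varepsilon_k|.$$
By (A.9), the increment $\delta_{k+1}-\tilde\delta_k$ is $O(1/k)$. Its conditional mean is $O(r/k+1/(rk^2))=O(r/k)$. Young's inequality gives
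$$\mathrm E_k\delta_{k+1}^2\le(1-cr)\delta_k^2+C/k^2+C|\varepsilon_k|^2/r.$$
Since $\mathrm E\delta_N^2\le C\mathcal E$, summation yields

$$\mathrm E\left[\delta_\tau^2;\,\tau<\infty\right]+cr\,\mathrm E\sum_{k<\tau}\delta_k^2\le C\mathcal E. \tag{A.11}$$

So the fourth condition fails at $\tau$ with probability at most $C\mathcal E/r^3$.

*The first condition.* We follow the center of the oscillation,
$$\hat x=x-\frac{\delta\,e}{2-\chi}.$$
By (A.2), $D\delta[e]=2-\chi+O(|\delta|/r)$, and hence $D\hat x[e]=O(|\delta|/r)$. Second derivatives of $\hat x$ are $O(1/r)$. A step has length $O(|\delta_k|+|\varepsilon_k|)$ and direction $e+O(|\varepsilon_k|/r)$. Therefore

$$\hat x_{k+1}-\hat x_k=D_\theta\hat x\,[A_{k+1}-A_k]+O\left(\frac{\delta_k^2+|\varepsilon_k|^2+k^{-2}}r\right).$$

The coefficient $D_\theta\hat x$ is bounded and known at time $k$. By (A.9) and (A.11), the sum of these increments up to $\tau$ has three parts:

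- a martingale of variance $O(1/N)$;
- a series whose absolute sum is at most $C\sum|A_k-A|/k$, which has $L^2$ norm $O(N^{-1/2})$;
- a series whose absolute sum has expectation $O(\mathcal E/r^2)$.

All three converge almost surely. By the inequalities of Doob and Markov, their partial sums stay below $\eta r/6$, except with probability $C\mathcal E/r^3$. Both $|x_N-z|$ and $|x_k-\hat x_k|$ are $O(r^{3/2})$ while the fourth condition holds. Outside the exceptional events, the first condition therefore holds too, and $\tau=\infty$. Then $\hat x_k$ converges and $\delta_k\to0$, so $x_k$ converges. ■

Now assume (7). Changing the sign of $v$ if necessary, we make the cubic form positive. Let $u_0$ be the direction of $(PH)^{-1}v$ at $x^*$. By the implicit function theorem in $(r,u)$, the cone contains a smooth piece $Z$ that meets every small sphere about $x^*$ in directions near $u_0$. On this piece, $\chi(z)\ge c_1|z-x^*|$.

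Apply Lemma 2 without perturbations. Every start within $c|z-x^*|^{3/2}$ of a point $z\in Z$ converges to a nonstationary point. In the ball of radius $r$, the points $z$ with $r/4\le|z-x^*|\le r/2$ already give starts of volume at least $cr^{n-1}r^{3/2}$. This proves part 4). ■

### G. Proofs of Theorem 4, Theorem 5 Part 2), and Theorem 6

Put $\gamma_j=\lambda_j/\lambda_i$. Let $\tilde\gamma_j=-\gamma_j$ for $j<i$ and $\tilde\gamma_j=\gamma_j$ otherwise. For $v=\sum v_j\phi_j$ we have $D\rho[v]=2\lambda_iv_i$ at $\phi_i$. From (2),

$$v^TGv=\lambda_i\sum_jG_jv_j^2,\qquad v^TDG[v]v=\lambda_iv_i\sum_jQ_jv_j^2,$$

where

$$G_i=\frac92,\qquad G_j=\frac1{1+\tilde\gamma_j}\ \ (j\ne i),\qquad Q_j=6+4\gamma_j-\frac{2\tilde\gamma_j^2}{(1+\tilde\gamma_j)^2}.$$

Note that $G_1<0$. For $0<t<1$, choose $v$ supported on $\{1,i,i+1\}$ with
$$G_1v_1^2=-1,\qquad G_iv_i^2=t,\qquad G_{i+1}v_{i+1}^2=1-t.$$
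Then $v^TGv=0$. Since $Q_i/G_i=19/9$ and $Q_{i+1}/G_{i+1}\ge6$, the sum $\sum Q_jv_j^2$ is a nonconstant affine function of $t$. This proves (7).

By (4), $u_0$ has a nonzero component along $\phi_1$. For small $\eta$, the limits in Lemma 2 are thus near $\phi_i$ but at an angle at least $cr$ from it. As $\lambda_i$ is simple, they are not eigenvectors. This proves Theorem 4.

For the remaining statements, take the earlier columns to be $\phi_j(\theta)+\varepsilon^j$. Lemma 2 with $w_N=z$ and $\varepsilon_k=0$ gives part 2) of Theorem 5.

In Theorem 6, the first two columns do not depend on the others. For the first column, the computation in Theorem 1 shows that $P$ is positive definite. Its gains are therefore bounded below, and each step contracts its $\sqrt F$ by a fixed factor. A new sample adds at most $C/k$. Hence $\varepsilon_k=w_k^1-\phi_1(A_k)$ satisfies
$$|\varepsilon_k|\le C(1-c)^{k-N}|\varepsilon_N|+C/k$$
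for as long as $|A_k-A|\le\eta r$. Set $\varepsilon_k=0$ from the first failure of this condition, which changes nothing before $\tau$. Then $\mathcal E\le Ch^2r^3+C/(Nr)$, and Lemma 2 proves the theorem. ■

### H. Proof of Theorem 5, Part 1)

Here $F_k$, $\delta_k$, and $r_k=|w_k-\phi_i(A_k)|$ refer to the matrix $A_k$. We stop the process if $|A_k-A|>k^{-2/5}$. By Hoeffding's inequality, this has probability at most $C\exp(-cN^{1/5})$. Before that time, (A.9) gives $|\mathrm E_kA_{k+1}-A_k|\le k^{-7/5}$.

We use a perturbed Lyapunov function, a standard device of stochastic approximation [8]. Fix a smooth even function $\omega$ with values in $[0,2]$, equal to $2-t^2$ for $|t|\le1$ and to zero for $|t|\ge2$. Put

$$\ell_k=Lk^{-5/6},\qquad \Omega_k(\delta)=k^{1/3}\ell_k^2\,\omega(\delta/\ell_k),\qquad U_k^2=F_k+\Omega_k(\delta_k)+k^{-16/15}.$$

With $C$ independent of $L$, we have
$$\Omega_k\le2L^2k^{-4/3},\quad |\Omega_k'|\le CLk^{-1/2},\quad |\Omega_k''|\le Ck^{1/3},\quad |\Omega_{k+1}-\Omega_k|\le CL^2k^{-7/3}.$$

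We choose $L$ large, then $\eta$ small, and then $N$ large. We claim that, with $c_0>0$ independent of $\eta$,

$$2k^{-8/15}\le U_k\le\eta k^{-1/3}\quad\Longrightarrow\quad \mathrm E_kU_{k+1}^2\le U_k^2-c_0k^{-5/3}. \tag{A.12}$$

In this range $r_k\asymp U_k$. Since $D_\theta F=O(r)$ and $D^2_\theta F=O(1)$, (A.1) gives

$$\mathrm E_kF_{k+1}\le F_k-\delta_k^2/2+o(k^{-5/3}). \tag{A.13}$$

*Case 1: $|\delta_k|>3\ell_k$.* If $|\alpha_k|$ is below a small constant, Lemma 1 gives $|\delta_{k+1}|>2\ell_{k+1}$, so $\Omega$ stays zero. Otherwise $\delta_k^2\ge ck^{-16/15}$, which dominates the maximum of $\Omega$. In both situations (A.13) implies (A.12).

*Case 2: $|\delta_k|\le3\ell_k$.* Now $\alpha_k^2\le CL^2k^{-3/5}$. By Lemma 1, the step changes $|\delta|$ by at most $C\eta k^{-1/3}\ell_k$. It therefore changes $\Omega_k$ by at most $C\eta L^2k^{-5/3}$.

The new sample changes $\delta$ by an amount $Y=O(1/k)$, with
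$$\mathrm E_kY=O\left(k^{-7/5}+1/(r_kk^2)\right)=O(k^{-7/5}).$$
Its first-order contribution to the expected change of $\Omega_k$ is thus $o(k^{-5/3})$.

We next show that $\mathrm E_kY^2\ge c/k^2$. We have $\nabla_w\delta=2He+O(r+|\alpha|)$ and $D_\theta\delta=-(\nabla_w\delta)^TD\phi_i+O(r)$. First-order perturbation of the eigenvector gives, uniformly,

$$kY=-2\sum_{j\ne i}\frac{\phi_j^THe}{\lambda_i-\lambda_j}\,(\xi_{k+1}^T\phi_j)(\xi_{k+1}^T\phi_i)+o(1).$$

Since $e^TGe=m/q=o(1)$ while $\phi_i^TG\phi_i>0$, the vector $e$ stays away from the line through $\phi_i$. So does $He$. The leading term is therefore $(\xi_{k+1}^Tv)(\xi_{k+1}^T\phi_i)$ with $|v|\ge c$. Its second moment is bounded below, because the samples have a density.

If $|\delta_k|\le\ell_k/2$, then $\Omega_k''=-2k^{1/3}$ on the relevant interval, and the second-order contribution is at most $-ck^{-5/3}$. Otherwise that contribution is at most $Ck^{-5/3}$, while $\delta_k^2/2\ge L^2k^{-5/3}/8$. Our choices of $L$ and $\eta$ now give (A.12).

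*From drift to convergence.* By concavity, and since $\eta$ is small, (A.12) implies
$$\mathrm E_kU_{k+1}\le U_k-2k^{-4/3}$$
in the same range. We also stop the process if $U_k>\eta k^{-1/3}$. Let $M_k$ be the stopped martingale with increments $U_{k+1}-\mathrm E_kU_{k+1}$.

Since $U_k\ge k^{-8/15}$, the Lipschitz constant of $U_{k+1}$ in $A_{k+1}$ is $O(k^{1/30})$. The increments of $M$ are therefore $O(k^{-29/30})$. By Hoeffding's lemma, for each $j\ge N$,
$$\exp\left(cj^{3/5}\Big(M_l-M_j-\sum_{k=j}^{l-1}k^{-4/3}\Big)\right),\qquad l\ge j,$$
is a supermartingale. Apply the maximal inequality and sum over $j$. Except with probability $C\exp(-cN^{1/15})$, the expression in the inner parentheses is at most $j^{-8/15}$ for all $N\le j<l$. On this event, if $U_k$ is in the range of (A.12) for $j\le k<l$, then

$$U_l\le U_j+j^{-8/15}-3\left(j^{-1/3}-l^{-1/3}\right). \tag{A.14}$$

The hypothesis on the start gives $U_N+N^{-8/15}\le\eta N^{-1/3}$. During an initial stay in the range, (A.14) gives
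$$U_l\le3l^{-1/3}-(3-\eta)N^{-1/3}\le\eta l^{-1/3}.$$
The middle expression is negative at $l=2N$. So this stay ends before time $2N$, through the lower boundary.

A step from below the range gives $U_j\le3j^{-8/15}$, because $\sqrt F$ grows by at most $C/j$. The function $4t^{-8/15}-3t^{-1/3}$ is increasing for large $t$. Hence (A.14) gives $U_l\le4l^{-8/15}$ during every later stay in the range. The upper boundary is never crossed, and $r_k\le Ck^{-8/15}=o(k^{-1/2})$ for all $k\ge2N$. ■
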